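\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bM}{\mathbf{M}}

\begin{document}

\title{Amplifying One State Feature and Masking Others\\ While Timely Updating}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A status updating process may have to reveal one feature of the transmitter's state while hiding others from the same receiver. We determine the exact trade-off among the message rate, the amplification of one feature, the leakage of finitely many other features, the peak age and the average age. The region is in single-letter form. It holds for every finite-alphabet memoryless channel with a causally known i.i.d.\ state, acknowledged updates, and a zero or infinite battery, provided that the transmitter knows the feature it amplifies. With no message and no age or battery constraint, the same method solves two more problems. The first is to amplify one component of a noncausally known two-component state while masking the other. The second is to amplify the state at one receiver while masking it from a second, when the first is less noisy. This includes the degraded Gaussian channel, for which we obtain the entire region.
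\end{abstract}

\section{Introduction}

The instants at which a sensor sends its updates determine how fresh the receiver's information is. They also tell the receiver about the conditions under which the sensor operates. Some of these conditions are worth reporting, such as the quality of the channel. Others are private, such as the occupancy of the room whose lights power the sensor. The two kinds are usually correlated, and both act on the same received sequence.

In this paper, we ask how much a receiver can be told about one feature $F$ of the state when there is a limit on what it may learn about another feature $M$. Our starting point is the work of Ozel, Yener and Ulukus \cite{oyu}, who introduced age of information (AoI) constraints into state amplification and state masking. They treated the two as alternative objectives for a single quantity, the energy arrivals of a noiseless binary channel. We impose both objectives at once, on different features and over a general channel.

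Each objective is well understood by itself. Kim, Sutivong and Cover \cite{ksc} solved the amplification problem and pointed out its duality with the masking problem, which was solved by Merhav and Shamai \cite{ms}. Both were studied for energy harvesting channels in \cite{itw}. The trade-off between rate and age was studied in \cite{baknina}; see \cite{survey} for a survey on AoI.

Three works are closest to the joint problem. Le Treust and Bloch \cite{ltb} found which values of $\frac1nI(S^n;Y^n)$ a causal encoder can produce, which is the case where $F$ and $M$ both equal the state $S$. Courtade \cite{courtade} solved a source coding version with two separate encoders and noiseless links. Koyluoglu, Soundararajan and Vishwanath \cite{ksv} amplified the state at one receiver and masked it from another. They gave inner and outer bounds, and for the degraded Gaussian channel they found the corner points and bounded the gap in between. To our knowledge, no exact region has been published for two different features of the state of a general channel.

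Our main result, Theorem~\ref{thm:main}, gives this region for finite alphabets, an i.i.d.\ state known causally, and $F$ a function of the state. Without age and energy constraints, a message rate $R$, an amplification $\Delta_a$ and a leakage $\Delta_m$ are achievable if and only if
\begin{gather*}
R\le I(T;Y),\qquad R+\Delta_a\le I(U,F;Y),\qquad \Delta_a\le H(F),\\
\Delta_m\ge\max\big\{I(M;Y|T),\ \Delta_a-H(F|M)+I(M;Y|U,F)\big\}
\end{gather*}
for some $U$ independent of the state, some function $T$ of $U$, and some input law $p(x|u,s)$. With acknowledged updates and a zero or infinite battery, the AoI constraints enter by conditioning on the current age. Any finite number of features can be masked at once, and the transmitter need not observe them.

Two further results concern the setting with no message and no age or battery constraint. Theorem~\ref{thm:nc} gives the region when the state is the pair $(F,M)$ and is known noncausally. Theorem~\ref{thm:two} solves the problem of \cite{ksv} when the intended receiver is less noisy, and Corollary~\ref{cor:gauss} closes the gap for the degraded Gaussian channel.

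The usual way to amplify is to describe the state in a message \cite{ksc,oyu}. However, a decoded message exposes its codeword, and the codeword helps the receiver to learn $M$. We instead let the past of $F$ select an inner codeword that the receiver is not required to decode. The output is then informative about $F$, while the part of $F$ that remains unknown acts as noise that hides $M$. Lemma~\ref{lem:ent} computes exactly what such a code reveals about every feature.

Several ingredients are borrowed. We use Shannon strategies \cite{shannon}, randomized encoding \cite{wyner,ck} and save-and-transmit \cite{ou}. Past states serve as a secret key in \cite{chia}. The observation that the entropy of a source indexing a codebook counts toward soft covering is due to Cuff \cite{cuff}, as is the likelihood encoder of Section~\ref{sec:nc}. The two-term form of the leakage bound and the converse step (\ref{eq:key}) follow Courtade \cite{courtade}.

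\section{System Model}\label{sec:model}

Logarithms are in base 2, and $H_b$ is the binary entropy function. All alphabets are finite, except in Corollary~\ref{cor:gauss}.

\emph{State and channel:} The pairs $(S_i,\bM_i)$ are i.i.d.\ over the slots $i=1,\dots,n$. The transmitter observes $S_i$ causally. The feature to be amplified, $F_i$, is a fixed function of $S_i$. The features to be masked are the components of $\bM_i=(M_{1,i},\dots,M_{k,i})$, whose joint law with $S_i$ is arbitrary. The channel $p(y|x,s,\mathbf m)$ is memoryless.

\emph{Energy:} The energy arrival $E_i\ge0$ is a fixed function of $S_i$ with mean $q$. Input $x$ costs $b(x)\ge0$, and there is an idle input $0$ with $b(0)=0$. For $B_{max}=0$, we require $b(X_i)\le E_i$. For $B_{max}=\infty$, we assume $q>0$ and require $\sum_{l\le i}b(X_l)\le\sum_{l\le i}E_l$ for all $i$.

\emph{Age:} An update is delivered in slot $i$ if $Y_i$ lies in a given set $\cY_1$. The age starts at $G_1=1$. It evolves as $G_{i+1}=1$ if $Y_i\in\cY_1$, and $G_{i+1}=G_i+1$ otherwise. Deliveries are acknowledged, so the transmitter knows $G_i$; this is automatic on a noiseless channel. The peak and average AoI are
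\begin{align}
A_p=\frac{n}{\sum_{i=1}^n\PP[Y_i\in\cY_1]},\qquad A_a=\frac1n\sum_{i=1}^n\E[G_i]-\frac12 .
\end{align}
For i.i.d.\ inter-update times $V$, these tend to $\E[V]$ and $\E[V^2]/(2\E[V])$, the metrics of \cite{oyu}.

\emph{Codes:} The message $W$ is uniform and independent of the states. The input $X_i$ is a function of $(W,S^i,G^i)$ and private randomness, and it obeys the energy constraint. The receiver knows the code and estimates $W$ from $Y^n$. Fix finite $c_p$ and $c_a$. A nonnegative tuple $(R,\Delta_a,\Delta_{m,1},\dots,\Delta_{m,k})$ is \emph{achievable} if, for every $\epsilon>0$ and all large $n$, some code has rate at least $R-\epsilon$, error probability at most $\epsilon$, ages $A_p\le c_p+\epsilon$ and $A_a\le c_a+\epsilon$, and
\begin{align}
\frac1nI(F^n;Y^n)\ge\Delta_a-\epsilon,\qquad \frac1nI(M_j^n;Y^n)\le\Delta_{m,j}+\epsilon,\quad j=1,\dots,k.
\end{align}

The choice $b\equiv0$, $\cY_1=\cY$, $c_p=1$ and $c_a=\frac12$ gives $G_i\equiv1$. This is the ordinary state-dependent channel without feedback.

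\section{Zero and Infinite Battery Cases: $B_{max}\in\{0,\infty\}$}

\subsection{Age-Dependent Policies}

A \emph{rule} consists of a random variable $U$ independent of $(S,\bM)$, a function $T$ of $U$, and an input law $p(x|u,s)$. For $B_{max}=0$, it must satisfy $b(X)\le E$. A \emph{policy} assigns a rule to each age $g\ge1$. Let $\lambda_g$ be the probability that $Y\in\cY_1$ under the rule for age $g$. We consider policies for which some PMF $\pi$ satisfies
\begin{align}\label{eq:pi}
\pi(g+1)=\pi(g)(1-\lambda_g),\qquad g\ge1.
\end{align}
Summing over $g$ gives $\pi(1)=\sum_g\pi(g)\lambda_g$, so $\pi$ is the stationary law of the age. Also $\pi(1)>0$, since $\pi$ is nonincreasing. Single-letter quantities are evaluated under
\[
\pi(g)\,p(t,u|g)\,p(s,\mathbf m)\,p(x|u,s,g)\,p(y|x,s,\mathbf m).
\]
The policy is \emph{feasible} if
\begin{align}\label{eq:feas}
\PP[Y\in\cY_1]\ge\frac1{c_p},\qquad \E[G]\le c_a+\frac12,\qquad \E[b(X)]\le q .
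\end{align}
The last condition is automatic for $B_{max}=0$. The policy is \emph{regular} if it uses a single rule, with positive delivery probability, at all ages above some $g_0$.

\subsection{A Tree Code and What It Reveals}\label{sec:code}

Fix a regular policy and $r\ge0$, and let $L=\lceil2^{nr}\rceil$. We draw a random code $\cC$ in two layers.
\begin{itemize}
\item For every slot $i$, age $g$ and message $w$, draw $t_i(g,w)$ independently from $p(t|g)$.
\item Given these, for every $i,g,w$, every $\kappa\in\{1,\dots,L\}$ and every sequence $f^{i-1}$, draw $u_i(g,w,\kappa,f^{i-1})$ independently from $p(u|t_i(g,w),g)$.
\end{itemize}
The transmitter picks a private uniform index $K\in\{1,\dots,L\}$. In slot $i$, it reads
\begin{align}
T_i=t_i(G_i,W),\qquad U_i=u_i(G_i,W,K,F^{i-1}),
\end{align}
and draws $X_i$ from $p(x|U_i,S_i,G_i)$. For now, we ignore the energy constraint of the infinite battery.

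The entries for slot $i$ are independent of everything that happened earlier. Hence, averaged over $\cC$, each slot follows the rule for its age. By regularity, $(\min\{G_i,g_0+1\},U_i,S_i,\bM_i,X_i,Y_i)$ is a finite Markov chain that is irreducible on its reachable states. We call it the \emph{slot chain}. A subscript $\cC$ marks a quantity computed for a fixed code.

\begin{Lemma}\label{lem:ent}
Let $D_i$ be any fixed function of $(S_i,\bM_i)$, possibly constant. Then $\frac1nH_\cC(Y^n|W,D^n)$ converges in $L^1$ to
\begin{align}\label{eq:eta}
\eta(D)=\min\big\{H(Y|T,D,G),\ r+H(F|D)+H(Y|U,F,D,G)\big\}.
\end{align}
\end{Lemma}

\begin{Proof}
Let $\eta_1=H(Y|T,D,G)$ and $\eta_2=H(F,Y|U,D,G)$. Since $(U,G)$ is independent of $(F,D)$, the claimed limit is $\eta=\min\{\eta_1,r+\eta_2\}$. Define $\imath_n=-\frac1n\log P_\cC(Y^n|W,D^n)$. Its mean given $\cC$ is $\frac1nH_\cC(Y^n|W,D^n)$, so it suffices to show that $\E|\imath_n-\eta|\to0$.

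We first bound the mean from above. The pair $(T_i,G_i)$ is a function of $(\cC,W,Y^{i-1})$, and $U_i$ is a function of $(\cC,W,K,F^{i-1},Y^{i-1})$. The chain rule therefore gives
\begin{align*}
H(Y^n|W,D^n,\cC)&\le\sum_iH(Y_i|T_i,D_i,G_i),\\
H(Y^n|W,D^n,\cC)&\le H(K,F^n,Y^n|W,D^n,\cC)\le\log L+\sum_iH(F_i,Y_i|U_i,D_i,G_i).
\end{align*}
By the ergodic theorem for the slot chain, $\limsup\E[\imath_n]\le\eta$.

For the other direction, let $g_i$ be the ages determined by $y^n$. Then
\begin{align}\label{eq:mix}
P_\cC(y^n|w,d^n)=\frac1L\sum_{\kappa}\sum_{f^n}\prod_{i=1}^np\big(f_i,y_i\,\big|\,u_i(g_i,w,\kappa,f^{i-1}),d_i,g_i\big).
\end{align}
Let $\Omega$ consist of $W$, $K$ and the path of the slot chain. An event $\{\Omega=\omega\}$ involves the code only through the entries read along $\omega$. Given $\Omega$, the entries $u_i(G_i,W,\kappa,f^{i-1})$ with $(\kappa,f^{i-1})\ne(K,F^{i-1})$ are thus independent, with laws $p(u|T_i,G_i)$. Put
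\[
\alpha_i=p(Y_i|T_i,D_i,G_i),\qquad \beta_i=p(F_i,Y_i|U_i,D_i,G_i).
\]
Evaluate (\ref{eq:mix}) at $(Y^n,W,D^n)$ and take the expectation given $\Omega$. A factor with an unread entry, averaged over that entry and summed over $f_i$, equals $\alpha_i$. The terms with $\kappa\ne K$ use only unread entries, so together they contribute at most $\prod_i\alpha_i$.

Group the terms with $\kappa=K$ by the length $\ell$ of the longest common prefix of $f^n$ and $F^n$. Slots $i\le\ell$ contribute $\beta_i$. Slot $\ell+1$, if present, contributes at most $1$ after summing over $f_{\ell+1}$. All later slots use unread entries. Consequently,
\begin{align}\label{eq:Lambda}
\E\big[P_\cC(Y^n|W,D^n)\,\big|\,\Omega\big]\le\Lambda:=\prod_{i=1}^n\alpha_i+\frac1L\sum_{\ell=0}^n\ \prod_{i\le\ell}\beta_i\prod_{i\ge\ell+2}\alpha_i .
\end{align}

The variables $-\log\alpha_i$ and $-\log\beta_i$ are bounded functions of the slot chain, with stationary means $\eta_1$ and $\eta_2$. Their partial sums up to $\ell$ are $\ell\eta_1+o(n)$ and $\ell\eta_2+o(n)$, uniformly in $\ell\le n$, almost surely and in $L^1$. Since $\Lambda$ has only $n+2$ terms and $r\ge0$,
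\[
-\frac1n\log\Lambda\ \longrightarrow\ \min\Big\{\eta_1,\ \min_{0\le\theta\le1}\big[r+\theta\eta_2+(1-\theta)\eta_1\big]\Big\}=\eta\quad\text{in }L^1.
\]
By (\ref{eq:Lambda}) and Jensen's inequality, $\E[(\log(P_\cC/\Lambda))^+]\le\E[\log(1+P_\cC/\Lambda)]\le1$. It follows that $\E[(\eta-\imath_n)^+]\to0$. The identity $\E|\imath_n-\eta|=\E[\imath_n-\eta]+2\E[(\eta-\imath_n)^+]$ completes the proof.
\end{Proof}

\subsection{Simultaneous Amplification and Masking under AoI Constraints}

\begin{Theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, with $B_{max}=0$ or $B_{max}=\infty$, a nonnegative tuple is achievable if and only if some feasible policy satisfies
\begin{align}
R&\le I(T;Y|G),\label{eq:r1}\\
R+\Delta_a&\le I(U,F;Y|G),\qquad \Delta_a\le H(F),\label{eq:r2}\\
\Delta_{m,j}&\ge I(M_j;Y|T,G),\label{eq:r3}\\
\Delta_{m,j}&\ge\Delta_a-H(F|M_j)+I(M_j;Y|U,F,G),\label{eq:r4}
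\end{align}
for $j=1,\dots,k$. At each age, $T$ needs at most $d=|\mathcal S||\mathcal X|+2k+2$ values and $U$ at most $d^2$. The region is unchanged if the transmitter also observes $Y^{i-1}$.
\end{Theorem}

\begin{Proof}
\emph{Converse.} Allow the transmitter to observe $Y^{i-1}$, and take a sequence of codes with $n\to\infty$ and $\epsilon\to0$. Fano's inequality gives $H(W|Y^n)=o(n)$. Since $W$ is independent of the states, every feature $D$ satisfies
\begin{align}\label{eq:fano}
0\le I(D^n;Y^n|W)-I(D^n;Y^n)\le H(W|Y^n)=o(n).
\end{align}

Let $J$ be an independent uniform slot. Put
\[
T=(J,W,Y^{J-1}),\qquad U=(T,F^{J-1}),
\]
and let $G,S,\bM,X,Y$ be the variables of slot $J$. The age $G$ is a function of $T$. The pair $(S_i,\bM_i)$ is independent of the message, the private randomness and all earlier slots, taken together. Hence $U$ is independent of $(S,\bM)$, and $X$ is independent of $\bM$ given $(U,S)$. Conditioning on $G=g$ thus defines a rule. We choose any rule for ages of probability zero.

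Let $M$ be any one of the masked features. We expand over $Y_1,\dots,Y_n$ and use the independence of $F_{i+1}^n$ from $(W,F^i,M_i,Y^i)$ to get
\begin{gather*}
H(Y^n)\le nH(Y|G),\qquad H(Y^n|W)=nH(Y|T,G),\qquad H(Y^n|W,F^n)=nH(Y|U,F,G),\\
I(M^n;Y^n|W)\ge nI(M;Y|T,G),\qquad I(M^n;Y^n|W,F^n)\ge nI(M;Y|U,F,G).
\end{gather*}
Up to $o(n)$, we have $nR\le I(W;Y^n)$, $n(R+\Delta_a)\le I(W,F^n;Y^n)$ and $n\Delta_a\le nH(F)$. Together with (\ref{eq:fano}), this gives (\ref{eq:r1})--(\ref{eq:r3}) up to $o(1)$. The same holds for (\ref{eq:r4}), because
\begin{align}
I(M^n;Y^n|W)&=I(F^n;Y^n|W)+I(M^n;Y^n|W,F^n)-I(F^n;Y^n|W,M^n)\nonumber\\
&\ge I(F^n;Y^n)+nI(M;Y|U,F,G)-nH(F|M).\label{eq:key}
\end{align}
The age and energy constraints give (\ref{eq:feas}) up to $o(1)$. The law $\pi_n$ of $G$ satisfies (\ref{eq:pi}) up to $1/n$, since the two sides differ only by the contribution of the last slot.

It remains to pass to the limit. At each age, all relevant quantities are determined by $p(x|s)$ and by the averages of
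\[
H(Y|T=t),\qquad I(M_j;Y|T=t),\qquad H(Y|F,U=u),\qquad I(M_j;Y|F,U=u).
\]
Apply Carath\'eodory's theorem to each $p(u|t)$, preserving $p(x|t,s)$ and the averages of the last two kinds. Then apply it to $p(t)$, preserving $p(x|s)$ and all $2k+2$ averages. This gives the stated cardinalities, so the rules lie in a compact set.

The laws $\pi_n$ are tight because $\E[G]$ is bounded. Along a diagonal subsequence, the rule at every age converges, and $\pi_n$ converges in $\ell^1$ to a PMF satisfying (\ref{eq:pi}). The bound on $\E[G]$ survives by Fatou's lemma. Every other policy-dependent term is an average, over the age, of a bounded continuous function of the rule. The limit policy therefore satisfies (\ref{eq:feas}) and (\ref{eq:r1})--(\ref{eq:r4}).

\emph{Achievability, Step 1: matching $T$ to the message rate.} Keep $T$ with probability $\theta$ and erase it otherwise, using an independent coin that is appended to $U$. This multiplies $I(T;Y|G)$ by $\theta$ and leaves (\ref{eq:r2}) and (\ref{eq:r4}) unchanged. It does not increase the right side of (\ref{eq:r3}): since $M_j$ is independent of $(T,G)$, we have $I(M_j;Y|G)\le I(M_j;Y|T,G)$. We may thus assume
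\begin{align}\label{eq:normal}
R=I(T;Y|G),\qquad \Delta_a\le\min\{H(F),\,I(U,F;Y|T,G)\}.
\end{align}

\emph{Step 2: regularizing the policy.} We make two modifications. Each moves the quantities in (\ref{eq:feas}) and (\ref{eq:r1})--(\ref{eq:r4}) by an arbitrarily small amount, which the definition of achievability permits. Fix a rule of the policy with delivery probability $\lambda^*>0$.

For $B_{max}=\infty$, we first create energy slack. Consider a second policy that, at every age, uses the fixed rule with a small constant probability and otherwise sends $0$. Its mean cost is below $q$, and its age law $\pi'$ is geometric. Let $\bar\pi=(1-\delta)\pi+\delta\pi'$. At age $g$, follow the second policy with probability $\delta\pi'(g)/\bar\pi(g)$ and the original one otherwise, and append this choice to $T$ and $U$. Then $\bar\pi$ satisfies (\ref{eq:pi}), and the new joint law is the mixture of the two old ones. Hence $\E[b(X)]<q$, and all changes vanish as $\delta\to0$. We call the new age law $\pi$ again.

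For either battery, we then use the fixed rule at all ages above $g_0$. Before normalization, the new age law equals $\pi(g)$ for $g\le g_0$ and $\pi(g_0+1)(1-\lambda^*)^{g-g_0-1}$ for $g>g_0$. The first moment of this tail is $O(g_0\pi(g_0+1))$, which tends to zero because $\E[G]<\infty$. So the age law and its mean converge as $g_0\to\infty$. The policy is now regular, and it keeps its energy slack.

\emph{Step 3: coding.} For this policy, let
\[
\Delta=\min\{\Delta_a,\,I(U,F;Y|T,G)\},\qquad r=I(U,F;Y|T,G)-\Delta.
\]
By (\ref{eq:normal}), $\Delta$ is arbitrarily close to $\Delta_a$. Use the code of Section~\ref{sec:code} with message rate $I(T;Y|G)-2\gamma$ for a small $\gamma>0$, or with a single message if this rate is not positive. The decoder looks for a unique $w$ with
\[
\prod_{i=1}^n\frac{p(Y_i|t_i(G_i,w),G_i)}{p(Y_i|G_i)}>2^{n(I(T;Y|G)-\gamma)}.
\]
The true message passes with probability tending to one. For any other message, the product has mean one given $\Omega$. Markov's inequality and the union bound show that the error probability, averaged over $\cC$, tends to zero.

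For constant $D$, the second term in (\ref{eq:eta}) is $H(Y|T,G)+H(F)-\Delta$, so the minimum is $H(Y|T,G)$. Subtract (\ref{eq:eta}) for a general $D$ and use (\ref{eq:fano}). In probability over $\cC$,
\begin{align}\label{eq:reveal}
\frac1nI_\cC(D^n;Y^n)\to\max\big\{I(D;Y|T,G),\ \Delta-H(F|D)+I(D;Y|U,F,G)\big\}.
\end{align}
For $D=F$, the limit is at least $\Delta$. For $D=M_j$, it is at most the larger of the right sides of (\ref{eq:r3}) and (\ref{eq:r4}).

The age starts at a state of positive stationary probability. The $L^1$ ergodic theorem therefore applies to the time averages of $G_i$ and of the delivery indicators. Hence $A_a\to\E[G]-\frac12$ and $A_p\to1/\PP[Y\in\cY_1]$ in probability over $\cC$. There are finitely many requirements, so for each large $n$ some code meets all of them. This settles $B_{max}=0$.

\emph{Step 4: energy causality for $B_{max}=\infty$.} Precede the code by $n_0=\lceil n^{1/3}\rceil$ idle slots, and run it with its age counter restarted at $1$. If the battery ever cannot pay for a symbol, send $0$ from then on.

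Below, $c$ denotes various positive constants. The saved energy is at least $qn_0/2$ except with probability $O(e^{-cn_0})$. The increments $b(X_i)-E_i$ are bounded and have a negative stationary mean. By the large deviation bound for finite irreducible Markov chains \cite[Sec.~3.1]{dz}, their sum over the first $i$ code slots is positive with probability $O(e^{-ci})$. This sum cannot exceed $qn_0/2$ before $i$ is of order $n_0$. A shortage thus has probability $O(e^{-cn_0})$ on average over $\cC$. With probability tending to one, the code drawn has shortage probability at most $n^{-2}$.

For such a code, shortages change each mutual information by $o(n)$, by Fano's inequality. They change the error probability and both ages by $o(1)$. The idle slots change each mutual information by $O(n_0)$. They add at most $n_0^2+n_0V_1$ to the total age, where $V_1$ is the time until the unconstrained code first delivers an update, capped at $n$. Since $V_1$ has bounded mean, this addition is $o(n)$ in $L^1$. All conclusions of Step~3 remain valid.
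\end{Proof}

For $G\equiv1$, Theorem~\ref{thm:main} reduces to the causal region of \cite{ksc} when $F=S$ and nothing is masked. It reduces to the causal region of \cite{ms} when $F$ is constant and $M=S$. Inequality (\ref{eq:r4}) ties the two objectives together. For a fixed policy, leakage stays at the level (\ref{eq:r3}) until $\Delta_a$ reaches a threshold, and then grows bit for bit.

\subsection{The Binary Energy Harvesting Channel}

We now take the channel of \cite{oyu}: $Y=X\in\{0,1\}$, $b(x)=x$, $\cY_1=\{1\}$ and $E\sim\mathrm{Bernoulli}(q)$ with $q>0$. Let $V$ have hazard rates $\PP[V=g|V\ge g]=\lambda_g$. Then $\pi(g)=\PP[V\ge g]/\E[V]$, which gives
\begin{align}\label{eq:V}
H(Y|G)=\frac{H(V)}{\E[V]},\qquad \PP[Y=1]=\frac1{\E[V]},\qquad \E[G]-\frac12=\frac{\E[V^2]}{2\E[V]}.
\end{align}
Let $\mathcal V$ be the set of laws of $V$ with $1/q\le\E[V]\le c_p$ and $\E[V^2]\le2c_a\E[V]$, and assume that it is nonempty. The age constrained capacity of \cite{oyu} is $C(c_p,c_a,q)=\sup_{\mathcal V}H(V)/\E[V]$.

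\begin{Corollary}\label{cor:bin}
(a) For $B_{max}=\infty$ and any features, the region is
\[
R+\Delta_a\le C(c_p,c_a,q),\qquad \Delta_a\le H(F),\qquad \Delta_{m,j}\ge\big(\Delta_a-H(F|M_j)\big)^+ .
\]
(b) For $B_{max}=0$, $S=F=E$ and no masking constraint, the region is the union, over laws in $\mathcal V$ with all hazard rates at most $q$, of
\[
R\le\frac{H(V)-H_b(q)/q}{\E[V]},\qquad R+\Delta_a\le\frac{H(V)}{\E[V]},\qquad \Delta_a\le H_b(q).
\]
\end{Corollary}

\begin{Proof}
Fix the hazard rates and use (\ref{eq:V}). In (a), the choice $T=U=X$ makes the informations in (\ref{eq:r1}) and (\ref{eq:r2}) equal to $H(Y|G)$, and those in (\ref{eq:r3}) and (\ref{eq:r4}) zero. No choice does better.

In (b), $\PP[Y=1|T,G]\le q$. Concavity gives $H_b(z)\ge zH_b(q)/q$ on $[0,q]$, so $H(Y|T,G)\ge H_b(q)/(q\E[V])$. Take $T=U\sim\mathrm{Bernoulli}(\lambda_g/q)$ and $X=UE$. This attains the bound and also gives $I(U,E;Y|G)=H(Y|G)$.
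\end{Proof}

\section{Noncausal State Case}\label{sec:nc}

In this section, the state is the pair $S=(F,M)$, with an arbitrary joint law, and the channel is $p(y|x,f,m)$. The transmitter knows the whole state sequence in advance, so an encoder is any conditional law $p(x^n|f^n,m^n)$. There is no message, no feedback, and no age or energy constraint.

\begin{Theorem}\label{thm:nc}
In this setting, a nonnegative pair $(\Delta_a,\Delta_m)$ is achievable if and only if
\begin{align}
\Delta_a&\le\min\big\{H(F),\ I(U,F;Y)-I(U;M|F)\big\},\label{eq:n1}\\
\Delta_m&\ge\max\big\{I(M;Y),\ \Delta_a-H(F)+I(M;U,F,Y)\big\}\label{eq:n2}
\end{align}
for some $p(u,x|f,m)$ with $|\mathcal U|\le|\mathcal M||\mathcal X|+2$.
\end{Theorem}

\begin{Proof}
\emph{Converse.} Let $U_i=(F^n,M_{i+1}^n,Y^{i-1})$ and $U=(J,U_J)$, where $J$ is an independent uniform slot. Then $U\to(X,S)\to Y$ is a Markov chain. As in \cite{gp}, the Csisz\'ar sum identity gives
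\[
\sum_iI(M_{i+1}^n;Y_i|F^n,Y^{i-1})=\sum_iI(Y^{i-1};M_i|F^n,M_{i+1}^n)=\sum_iI(U_i;M_i|F_i).
\]
Hence $H(Y^n|F^n)=nH(Y|U,F)+nI(U;M|F)$. With $H(Y^n)\le nH(Y)$ and $I(F^n;Y^n)\le nH(F)$, this gives (\ref{eq:n1}). Since $M^n$ is i.i.d., $I(M^n;Y^n)\ge nI(M;Y)$. Moreover,
\begin{align*}
I(M^n;Y^n)&\ge I(M^n;F^n,Y^n)-H(F^n|Y^n)\\
&=\sum_iI(M_i;F^n,Y^n,M_{i+1}^n)-nH(F)+I(F^n;Y^n)\\
&\ge nI(M;U,F,Y)-nH(F)+I(F^n;Y^n),
\end{align*}
which gives (\ref{eq:n2}). For each $f$, apply Carath\'eodory's theorem to $p(u|f)$. We preserve $p(m,x|f)$, $H(M|U,F=f)-H(Y|U,F=f)$ and $H(M|U,Y,F=f)$. This gives the cardinality bound, and compactness allows $\epsilon\to0$.

\emph{Achievability.} Take a real number $\Delta<\Delta_a$. Put $r=I(U,F;Y)-\Delta$, which exceeds $I(U;M|F)$, and let $L=\lceil2^{nr}\rceil$. For every $f^n$ and $\kappa\le L$, draw $u^n(f^n,\kappa)$ independently from $\prod_ip(u_i|f_i)$.

Define an auxiliary law $Q_\cC$ as follows. The sequence $F^n$ is i.i.d., $K$ is independent and uniform, and $U^n=u^n(F^n,K)$. The triples $(M_i,X_i,Y_i)$ are drawn independently from $p(m,x,y|U_i,F_i)$. Averaged over $\cC$, the slots are i.i.d.\ with the single-letter law.

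We first check that the state has nearly the correct law under $Q_\cC$. For fixed $(f^n,m^n)$, the ratio $Q_\cC(m^n|f^n)/p(m^n|f^n)$ is an average of $L$ i.i.d.\ nonnegative variables of mean one. Split each according to whether it exceeds $2^{n\gamma}$, where $I(U;M|F)<\gamma<r$. Bound the small parts by their variance and the large parts by their mean. This yields
\[
\E\big\|Q_\cC(f^n,m^n)-p(f^n,m^n)\big\|_1\le2^{-n(r-\gamma)/2}+2\,\PP\Big[\sum_i\log\frac{p(M_i|U_i,F_i)}{p(M_i|F_i)}>n\gamma\Big]\to0.
\]
The actual encoder draws $X^n$ from $Q_\cC(x^n|f^n,m^n)$, and acts arbitrarily where this is undefined. The actual law of $(F^n,M^n,Y^n)$ is then within the same distance of $Q_\cC$. All entropies under the two laws differ by $o(n)$, in probability over $\cC$.

Let $O$ be any of $Y$, $(F,Y)$ and $(M,Y)$, and work under the auxiliary law. Given $F^n$, $K$, $U^n$ and $O^n$, the unused codewords keep their original distribution. The conditional mean of $Q_\cC(O^n)$ is therefore at most
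\[
\prod_ip(O_i)+\frac1L\prod_ip(F_i)\,p(O_i|U_i,F_i).
\]
Also, $H(O^n|\cC)$ is at most $nH(O)$, and at most $\log L+nH(F)+nH(O|U,F)$. The last paragraph of the proof of Lemma~\ref{lem:ent} now gives, in $L^1$,
\[
\frac1nH_\cC(O^n)\to\min\{H(O),\ r+H(F)+H(O|U,F)\}.
\]
For $O=Y$, the limit is $H(Y)$ because $\Delta\le H(F)$. Hence, for the actual encoder and $D\in\{F,M\}$,
\[
\frac1nI_\cC(D^n;Y^n)\to\max\{I(D;Y),\ \Delta-H(F)+I(D;U,F,Y)\}
\]
in probability. For $D=F$, this is at least $\Delta$. For $D=M$, it is at most $\Delta_m$. We pick a good code and let $\Delta\uparrow\Delta_a$.
\end{Proof}

Restricting $U$ to be independent of the state in Theorem~\ref{thm:nc} gives the region of Theorem~\ref{thm:main} with $R=0$ and $G\equiv1$. Advance knowledge of the state thus enters only through the freedom to correlate $U$ with it, at the price $I(U;M|F)$.

\section{Two Receiver Case}

We turn to the problem of \cite{ksv}. The channel $p(y,z|x,s)$ has an i.i.d.\ state. Amplification is measured by $\frac1nI(S^n;Y^n)$ and leakage by $\frac1nI(S^n;Z^n)$. There is again no message, no feedback, and no age or battery constraint.

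We say that $Y$ is \emph{less noisy} than $Z$ if $I(\Theta;Y)\ge I(\Theta;Z)$ for every Markov chain $\Theta\to(X,S)\to(Y,Z)$, under every law of $(\Theta,X,S)$. This holds whenever $Z$ is a degraded version of $Y$.

\begin{Theorem}\label{thm:two}
Suppose that $Y$ is less noisy than $Z$. With either causal or noncausal state knowledge, a nonnegative pair $(\Delta_a,\Delta_m)$ is achievable if and only if, for some $p(x|s)$,
\begin{align}
\Delta_a&\le\min\{H(S),\ I(X,S;Y)\},\label{eq:t1}\\
\Delta_m&\ge\max\{I(S;Z),\ \Delta_a-I(X,S;Y)+I(X,S;Z)\}.\label{eq:t2}
\end{align}
\end{Theorem}

\begin{Proof}
For the converse, take a noncausal encoder and an independent uniform slot $J$. Memorylessness gives (\ref{eq:t1}), and the i.i.d.\ state gives $I(S^n;Z^n)\ge nI(S;Z)$. Put $T=(J,Y^{J-1},Z_{J+1}^n)$ and $U=(T,S^n)$. Telescoping $I(S^n;Y^i,Z_{i+1}^n)$ over $i$, as in \cite{ck}, gives
\begin{align*}
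\tfrac1n\big[I(S^n;Y^n)-I(S^n;Z^n)\big]&=I(U;Y|T)-I(U;Z|T)\\
&=\big[I(X,S;Y)-I(X,S;Z)\big]-\big[I(T;Y)-I(T;Z)\big]\\
&\qquad-\big[I(X,S;Y|U)-I(X,S;Z|U)\big].
\end{align*}
The last two brackets are nonnegative by the less noisy condition. This proves (\ref{eq:t2}), and compactness allows $\epsilon\to0$.

For achievability, represent $X$ as a function of $(U,S)$ with $U$ independent of $S$. Use the causal code of Section~\ref{sec:code} with $F=S$, constant $T$ and $G$, a single message, and $r=I(X,S;Y)-\Delta_a$. This code uses no feedback, so Lemma~\ref{lem:ent} applies to each of the two outputs. Up to $o(1)$ terms, in probability over $\cC$,
\begin{equation}\label{eq:four}
\begin{aligned}
\tfrac1nH_\cC(Y^n)&=H(Y),&\qquad \tfrac1nH_\cC(Y^n|S^n)&\le H(Y)-\Delta_a,\\
\tfrac1nH_\cC(Z^n)&\le H(Z),&\qquad \tfrac1nH_\cC(Z^n|S^n)&=\min\{H(Z|S),\ r+H(Z|X,S)\}.
\end{aligned}
\end{equation}
The first equality uses $\Delta_a\le H(S)$. Subtracting within each row gives the result.
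\end{Proof}

\begin{Corollary}\label{cor:gauss}
Let $S\sim\mathcal N(0,\sigma^2)$ with $\sigma^2>0$. Let $Y$ and $Z$ equal $X+S$ plus Gaussian noises of variances $0<N_1\le N_2$, and require $\frac1n\sum_i\E[X_i^2]\le P$, where $P>0$. With either causal or noncausal state knowledge, the region is the union of
\begin{align*}
\Delta_a&\le\tfrac12\log\Big(1+\frac{\xi+\nu}{N_1}\Big),\qquad \Delta_m\ge\tfrac12\log\Big(1+\frac{\xi}{\nu+N_2}\Big),\\
\Delta_a-\Delta_m&\le\tfrac12\log\Big(1+\frac{\xi+\nu}{N_1}\Big)-\tfrac12\log\Big(1+\frac{\xi+\nu}{N_2}\Big)
\end{align*}
over $\mu\in\mathbb R$ and $\nu\ge0$ with $\mu^2\sigma^2+\nu\le P$, where $\xi=(1+\mu)^2\sigma^2$.
\end{Corollary}

\begin{Proof}
The power constraint makes the informations in the preceding converse finite, so that argument applies without the bound $H(S)$. Put $\mu=\E[XS]/\sigma^2$ and $\nu=\E[(X-\mu S)^2]$. Then $\E[X^2]=\mu^2\sigma^2+\nu$ and $\E[(X+S)^2]=\xi+\nu$.

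The first bound follows from $h(Y)\le\frac12\log2\pi e(\xi+\nu+N_1)$. The second follows by bounding $h(S|Z)$ through the error of the best linear estimate. For the third, the entropy power inequality gives
\[
h(Y)-h(Z)\le-\tfrac12\log\big(1+2\pi e(N_2-N_1)2^{-2h(Y)}\big).
\]
The right side is nondecreasing in $h(Y)$, so we may insert the bound on $h(Y)$.

For achievability, we may assume $\mu^2\sigma^2+\nu<P$ by continuity. Take $X=\mu S+U$ with an independent $U\sim\mathcal N(0,\nu)$. Index the tree by a finite quantization $F$ of $S$ with $H(F)\ge\Delta_a$, and let $r=I(X,S;Y)-\Delta_a$.

The proof of Lemma~\ref{lem:ent} holds with output densities and differential entropies, after two changes. First, the factor for slot $\ell+1$ is at most $(2\pi N_1)^{-1/2}$ instead of $1$, which changes $\log\Lambda$ by $O(1)$. Second, $-\log\alpha_i$ and $-\log\beta_i$ are unbounded. They are i.i.d.\ and integrable, because the output densities are bounded and have finite variance. Their partial sums therefore still obey the uniform law of large numbers, almost surely and, by uniform integrability, in $L^1$.

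Since $r+H(F)+h(Y|U,F)\ge r+\Delta_a+h(Y|U,S)=h(Y)$, we obtain (\ref{eq:four}) with differential entropies. The average power converges in $L^1$ to $\mu^2\sigma^2+\nu<P$. Hence some code meets all the requirements.
\end{Proof}

\section{Numerical Results}

We evaluate two operating points of the binary energy harvesting channel with $B_{max}=0$.

The first shows the gain from leaving the inner codeword undecoded. Let $q=\frac12$, $c_p\ge5$, $c_a\ge4.5$ and $R=0$. The transmitter senses a variable $F$ that is independent of $E$, with $H(F)\ge\log\frac54$. It amplifies $F$ and masks $M=E$. The concavity argument of Corollary~\ref{cor:bin} gives
\[
I(U,F;Y|G=g)\le H_b(\lambda_g)-2\lambda_g\le\log\tfrac54\approx0.322.
\]
Equality requires $\lambda_g=\frac15$, and it requires each value of $(U,F)$ to select either $X=0$ or $X=E$. Then $I(E;Y|U,F,G)=0.4$, and (\ref{eq:r3}) is smallest for constant $T$. By Theorem~\ref{thm:main}, the least leakage at maximum amplification is
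\[
\max\big\{H_b(0.2)-\tfrac12H_b(0.4),\ H_b(0.2)-H(F)\big\}\approx\max\{0.236,\ 0.722-H(F)\}.
\]
A decoded message of rate $\log\frac54$ leaks at least $0.4$ bits per slot, by (\ref{eq:r1}) and (\ref{eq:r3}). For $H(F)\ge0.486$, the tree code conveys the same amount about $F$, at the same ages, and leaks only $0.236$.

The second point shows that the rules must depend on the age even without a battery. It is stated in \cite[Sec.~IV]{oyu} that memoryless policies are optimal for $B_{max}=0$. For $q=0.2$, such policies need $c_a\ge5.54$ to support $R=0.05$ \cite[Sec.~V]{oyu}. In Corollary~\ref{cor:bin}(b), take $\lambda_g=0.1$ for $g\le4$ and $\lambda_g=0.2$ afterwards. Then $A_p\approx6.720$ and $A_a\approx5.106$, and the bounds on $R$ and $R+\Delta_a$ are $0.055$ and $0.592$. So $(R,\Delta_a)=(0.05,0.54)$ is achievable with $c_p=6.72$ and $c_a=5.11$. Under an average AoI constraint, the memoryless region is therefore only an inner bound.

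\section{Conclusion}

We found the exact region for amplifying one causally known feature of an i.i.d.\ state while masking others and sending a message. The region includes peak and average AoI constraints, with acknowledged updates and a zero or infinite battery. The optimal code uses the uncertainty left in the amplified feature to hide the masked ones. Without a message or age and battery constraints, the same calculation settled the noncausal two-component problem and the less noisy two receiver problem, including the degraded Gaussian channel. Our results do not cover finite nonzero batteries, age constraints on noisy channels without acknowledgments, a message in the noncausal problem, or two receivers without the less noisy ordering.

\end{document}
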